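# THREE MOMENTUM BITS FOR ONE PARAMETER BIT: THE ERROR FLOOR OF LOW-PRECISION MODEL MEMORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Low-Precision Model Memory (LPMM) stochastically rounds the parameters, the gradient accumulator and the momentum to a few bits each. Its analysis gives each buffer a fixed noise variance, which leaves open what a bit in one buffer is worth in bits of another. We determine this exchange rate on strongly convex quadratics, analyzing the dynamically scaled quantizer itself rather than a noise model. Suppose there are $b_p$ parameter bits, $b_m$ momentum bits and at least $b_m$ accumulator bits, and the condition number is $\kappa$. For a fixed group size, the best-tuned worst-case mean squared error settles at order

$$4^{-b_p}\left(\sqrt\kappa+\kappa\,4^{-b_m/3}\right)$$

when this quantity is small. When it is large, no tuning keeps the error bounded. The lower bound holds for every learning rate, momentum factor and microbatch size. We also show that, in the same memory, Nesterov momentum improves the exponent $b_m/3$ to $b_m/2$, and error injection improves it to $b_m$.

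## 1 INTRODUCTION

Stochastic gradient descent with momentum (SGDM) keeps three buffers as large as the model:

1. the **parameters**, at which gradients are evaluated;
2. the **gradient accumulator**, which sums microbatches;
3. the **momentum**, which averages the accumulated gradients.

LPMM (Anonymous, n.d.) quantizes all three, using 12, 8 and 8 bits respectively. It recomputes the scale of each quantizer at every step to avoid overflow. The split of bits is supported by experiments. We ask: *how many momentum bits does it take to replace one parameter bit?*

The existing theory does not answer this. It bounds the error by a sum with one term per buffer, each proportional to a constant variance. Under dynamic scaling, these variances depend on each other. Rounding the parameters excites the momentum, the size of the momentum sets the spacing of its grid, and rounding to that grid perturbs the parameters again.

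We give matching upper and lower bounds for this loop. **Three momentum bits replace one parameter bit**, until the momentum has about $\frac34\log_2\kappa$ bits. Further momentum bits improve the error by at most a constant factor.

The lower bound is the main difficulty. Stochastic rounding adds no noise to a vector that is already on the grid, so we must show that training cannot stay close to the grid. We construct a quadratic on which half an oscillation of SGDM acts approximately as a reflection. We then tilt the reflection so that it moves both the parameter grid and the momentum grid off themselves.

## 2 RELATED WORK

**Training With Quantized Parameters.** Li et al. (2017) and Li & De Sa (2019) bound the error of SGD with stochastically rounded weights. The preprint arXiv:2612.06845 studies gradient descent on quadratics over a fixed grid. Apart from LPMM, the closest work is ECO (Nikdan et al., 2026), which injects the parameter rounding error into the momentum. Its analysis keeps the momentum exact, and its lower bounds model rounding as independent noise of fixed variance in one dimension.

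**Quantized Optimizer States.** Dettmers et al. (2022) and Li et al. (2023) compress the optimizer state while keeping the parameters in high precision. Topollai & Choromanska (2026) study the stalling of quantized states. The effect found here requires the state and the parameters to be quantized together.

**Precision Allocation.** Wang & Mahoney (2026) prove matching risk bounds, including interaction terms, for the rounding of forward and backward features. Their stored parameters are exact.

**Noise Amplification.** Mohammadi et al. (2022) and Van Scoy & Lessard (2021) quantify how momentum methods amplify noise of prescribed variance. The dependence of a register's roundoff noise on its dynamic range is classical in filter design (Mullis & Roberts, 1976). Our upper bound combines these ideas in a small-gain argument, in the spirit of Lu & Skelton (2002). We know of no earlier lower bound for the joint effect of rounding the parameters and the momentum.

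## 3 TRAINING WITH DYNAMICALLY SCALED MODEL MEMORY

This section defines the algorithm, explains informally how its rounding errors interact, and describes two ways to weaken the interaction.

### 3.1 Basic Optimization Framework

Split the coordinates into consecutive groups of size $n\ge2$, where the last group may be shorter. For an integer $B\ge1$, the quantizer acts on each group $x$ by

$$Q_B(x)=\delta\cdot\mathrm{SR}(x/\delta),\qquad \delta=\|x\|_\infty/B,\qquad Q_B(0)=0. \tag{1}$$

Here SR rounds each coordinate, independently and without bias, to a neighboring integer. The scale $\delta$ is stored exactly. A $b$-bit format has $B=2^{b-1}-1$. The quantizer is unbiased and preserves $\|x\|_\infty$ in each group.

Write $Q_p,Q_g,Q_m$ for the quantizers with resolutions $B_p,B_g,B_m$. Starting from $m_0=0$, and with $g_{t,0}=0$, LPMM-SGDM performs

$$\begin{aligned}
g_{t,i}&=Q_g\big(g_{t,i-1}+\nabla f(\theta_{t-1})\big),\qquad i=1,\dots,N,\\
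m_t&=Q_m(\beta m_{t-1}+g_{t,N}),\\
\theta_t&=Q_p(\theta_{t-1}-\alpha m_t).
\end{aligned}\tag{2}$$

We use exact gradients, so all long-run error is due to precision. Throughout, $a=\alpha N$ and $\gamma=1-\beta$.

### 3.2 The Ringing Problem

The following calculation is only motivation. Let the curvatures range from $1/\kappa$ to $1$, let $a=1$, and suppose parameter rounding adds variance $\delta^2$ at each step.

A flat direction accumulates this noise for about $\gamma\kappa$ steps, which favors small $\gamma$. However, a stiff direction then oscillates for about $1/\gamma$ steps after each perturbation, so the momentum has variance $\delta^2/\gamma$. Rounding the momentum therefore adds variance $\delta^2/(\gamma B_m^2)$. This new noise also reaches the flat direction, where it is amplified by $\kappa/\gamma$. The total is

$$\delta^2\left(\gamma\kappa+\frac1\gamma+\frac{\kappa}{\gamma^2B_m^2}\right),$$

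whose minimum over $\gamma$ has order $\delta^2(\sqrt\kappa+\kappa B_m^{-2/3})$.

### 3.3 Solutions to the Ringing Problem

Two known update rules weaken this loop without an additional buffer. We state them for $\alpha=N=1$, with $g_t=Q_g(\nabla f(\theta_{t-1}))$.

**Nesterov Momentum.** This rule (see Sutskever et al., 2013) damps the stiff directions:

$$m_t=Q_m(\beta m_{t-1}+g_t),\qquad \theta_t=Q_p(\theta_{t-1}-\beta m_t-g_t).\tag{3}$$

**Error Injection.** This is the rule of Nikdan et al. (2026) at $\beta=1/2$, here with the gradient and momentum also quantized:

$$\tilde m_t=\tfrac12m_{t-1}+g_t,\quad \tilde\theta_t=\theta_{t-1}-\tilde m_t,\quad \theta_t=Q_p(\tilde\theta_t),\quad m_t=Q_m(\tilde m_t+\theta_t-\tilde\theta_t).\tag{4}$$

## 4 CONVERGENCE THEORY

We write $\lesssim$, $\gtrsim$ and $\asymp$ for comparisons up to absolute constants. All proofs are in Appendix A.

### 4.1 Assumptions

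1. *(Quadratic objective)* $f(\theta)=\frac12(\theta-\theta_*)^\top H(\theta-\theta_*)$ on $\mathbb R^d$, where $H$ is symmetric with spectrum in $[1/\kappa,1]$.
2. *(Normalization)* $\|\theta_*\|_\infty\le1$.
3. *(Constant hyperparameters)* $\alpha>0$, $\beta\in[0,1)$ and $N\ge1$ do not vary with $t$.

The hyperparameters may depend on $\kappa$, $n$ and the three resolutions. Their **error floor** is

$$\mathcal E=\sup_{d,\,f,\,\theta_0}\ \limsup_{t\to\infty}\ \frac1d\,\mathbb E\|\theta_t-\theta_*\|^2 .$$

### 4.2 Error Floor of LPMM-SGDM

Put $e_t=\theta_t-\theta_*$ and $v_t=\alpha m_t$. Then Eq. (2) becomes

$$v_t=\beta v_{t-1}+aHe_{t-1}+\zeta_t,\qquad e_t=e_{t-1}-v_t+\xi_t.\tag{5}$$

Here $\xi_t$ is the parameter rounding error. The term $\zeta_t=\zeta_t^g+\zeta_t^m$ is $\alpha$ times the total rounding error of the accumulator and the momentum. Listed in the order in which they occur, the scalar rounding errors are martingale differences.

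Let $w$ denote a delay of one step. Along an eigenvector of $aH$ with eigenvalue $h$, and apart from the response to the initial condition,

$$e=\frac{(1-\beta w)\xi-\zeta}{D_h},\qquad v=\frac{hw\xi+(1-w)\zeta}{D_h},\qquad D_h=(1-w)(1-\beta w)+hw.\tag{6}$$

The *gain* of a power series in $w$ is the sum of its squared coefficients. We first record the classical formula for second-order filters.

**Lemma 1.** *Let $D=1-c_1w+c_2w^2$ with $|c_2|<1$ and $D(\pm1)>0$, and let $R$ be affine. The coefficients of $R/D$ decay exponentially, and its gain is*

$$\frac1{2(1-c_2)}\left(\frac{R(1)^2}{D(1)}+\frac{R(-1)^2}{D(-1)}\right).$$

*In particular, for $0<h\le1$, the gains in Eq. (6) have the following orders:*

$$\xi\to e:\ \frac\gamma h+\frac1\gamma,\qquad \zeta\to e:\ \frac1{\gamma h},\qquad \xi\to v:\ \frac h\gamma,\qquad \zeta\to v:\ \frac1\gamma.\tag{7}$$

Next, we construct the reflection. Let $\mathcal C_B\subset\mathbb R^2$ be the set of possible outputs of $Q_B$ on a group of two coordinates. It is a union of finitely many lines through the origin.

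**Lemma 2.** *For any two positive integers, there is an orthonormal basis $u,u^\perp$ of $\mathbb R^2$, all of whose entries have squares in $[\frac14,\frac34]$, with the following property. Let $B,B'$ be the two integers in either order. If $x,x'\in\mathcal C_B$ have coordinates $(x_1,x_2)$ and $(x_1',x_2')$ in this basis, then*

$$|x_1x_2'+x_2x_1'|+\frac{\min(|x_1|,|x_2|)\,\|x'\|}{B'}\ \ge\ \frac{\|x\|\,\|x'\|}{16\pi B}.\tag{8}$$

The first term vanishes when $x'$ is parallel to the reflection $(x_1,-x_2)$ of $x$. Applying the lemma to stored vectors half an oscillation apart gives the lower bound. Define

$$\rho(B)=\frac{\sqrt\kappa+\kappa B^{-2/3}}{B_p^2}.$$

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. For all $\kappa\ge1$, $n\ge2$, resolutions $B_p,B_g,B_m$, and hyperparameters $\alpha,\beta,N$, LPMM-SGDM satisfies*

$$\mathcal E\ge c\,\rho(B_m),\qquad\text{and}\qquad \mathcal E=\infty\ \text{ if }\ c\,\rho(B_m)\ge1 .$$

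*If $\alpha N\ge1/100$, both statements also hold with $B_g$ in place of $B_m$. Instances with $d\le2$ suffice.*

The matching upper bound holds in every dimension and covers all three update rules.

**Theorem 2.** *Let $\ell=2+\ln n$ and $\varepsilon=\ell/\min(B_g,B_m)^2$. Take $\alpha=N=1$, and take $\gamma$ and $\Gamma$ from Table 1. There is an absolute constant $c'>0$ such that, if $\varepsilon\le c'$ and $\ell\Gamma/B_p^2\le c'$, then*

$$\mathcal E\lesssim \ell\,\Gamma/B_p^2 .$$

Table 1: Tuning and error amplification.

| Update | $\gamma=1-\beta$ | $\Gamma$ |
|---|---|---|
| LPMM-SGDM, Eq. (2) | $\max(\kappa^{-1/2},\varepsilon^{1/3})$ | $\sqrt\kappa+\kappa\varepsilon^{1/3}$ |
| Nesterov, Eq. (3) | $\max(\kappa^{-1/2},\varepsilon^{1/2})$ | $\sqrt\kappa+\kappa\varepsilon^{1/2}$ |
| Error injection, Eq. (4) | $1/2$ | $1+\kappa\varepsilon$ |

Combining the two theorems gives the following.

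**Corollary 1.** *Let $B_g\ge B_m\ge\sqrt{\ell/c'}$. If $\ell^{4/3}\rho(B_m)\le c'$, then LPMM-SGDM satisfies*

$$\rho(B_m)\ \lesssim\ \inf_{\alpha,\beta,N}\mathcal E\ \lesssim\ \ell^{4/3}\rho(B_m).$$

*Moreover, let $\kappa_*=B_p^2\min\{B_p^2,B_m^{2/3}\}$. Some tuning has a finite floor if $\kappa\le c_n\kappa_*$, and none does if $\kappa\ge C\kappa_*$. Here $c_n>0$ depends only on $n$, and $C$ is absolute.*

These results have three consequences. First, the rounding errors do not simply add. With a fixed state precision as in Corollary 1, the best floor tends to zero as $B_p\to\infty$. With very precise states, it has order $\sqrt\kappa/B_p^2$. Quantizing both multiplies the latter by $1+\sqrt\kappa B_m^{-2/3}$, which is unbounded in $\kappa$.

Second, microbatching cannot remove the floor of the stored parameters. The LPMM paper infers convergence of the averaged iterate at any precision by letting $\alpha N\to\infty$. That limit lies outside the step-size condition of its own theorem, which in our normalization is $\alpha(N+2)\le1-\beta$. Theorem 1 covers all step sizes.

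Third, the exchange rate depends on the update rule. Give all three buffers the same large resolution $B$, and fix $n$. LPMM-SGDM can be kept stable up to $\kappa$ of order exactly $B^{8/3}$. Nesterov momentum reaches at least order $B^3$, and error injection at least order $B^4$.

## 5 NONLINEAR QUANTIZATION

Momentum is often stored in a format with extra levels near zero. Such levels do not change the exchange rate.

**Proposition 1.** *Suppose $Q_m$ divides each group by its largest magnitude, rounds stochastically between adjacent levels of a symmetric set in $[-1,1]$, and rescales. Suppose all gaps are at most $1/B_m$, and the levels in $[\frac12,1]$ are exactly the multiples of $1/B_m$ in that interval. Then Theorems 1 and 2 still hold.*

We make no claim about the particular nonlinear momentum code used in the LPMM experiments.

## 6 CONCLUSIONS

We determined the error floor and stability range of LPMM-SGDM on quadratics, up to factors depending only on the group size. The characterization applies when the accumulator is at least as precise as the momentum. It shows that a momentum bit is worth a third of a parameter bit, and that two other update rules use the same memory more efficiently.

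The results concern the mean squared error of the stored iterate under constant hyperparameters. They do not cover learning-rate schedules or an additional averaging buffer. When $B_g<B_m$, the dependence on $B_g$ is shown to be tight only for $\alpha N\ge1/100$. For Eqs. (3) and (4), we prove only upper bounds.

## REFERENCES

Anonymous. Training neural networks with low-precision model memory. Manuscript under double-blind review, n.d.

T. Dettmers, M. Lewis, S. Shleifer, and L. Zettlemoyer. 8-bit optimizers via block-wise quantization. *ICLR*, 2022.

B. Li, J. Chen, and J. Zhu. Memory efficient optimizers with 4-bit states. *NeurIPS*, 2023.

H. Li, S. De, Z. Xu, C. Studer, H. Samet, and T. Goldstein. Training quantized nets: A deeper understanding. *NeurIPS*, 2017.

Z. Li and C. De Sa. Dimension-free bounds for low-precision training. *NeurIPS*, 2019.

J. Lu and R. E. Skelton. Mean-square small gain theorem for stochastic control: Discrete-time case. *IEEE Transactions on Automatic Control*, 47(3), 2002.

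H. Mohammadi, M. Razaviyayn, and M. R. Jovanović. Tradeoffs between convergence rate and noise amplification for momentum-based accelerated optimization algorithms. arXiv:2209.11920, 2022.

C. T. Mullis and R. A. Roberts. Synthesis of minimum roundoff noise fixed point digital filters. *IEEE Transactions on Circuits and Systems*, 23(9), 1976.

M. Nikdan, A. Zandieh, D. Alistarh, and V. Mirrokni. ECO: Quantized training without full-precision master weights. arXiv:2601.22101, 2026.

*On gradient descent with stochastic rounding on fixed-point grids for quadratic objectives.* arXiv:2612.06845, 2026.

E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. *Journal of Theoretical Probability*, 22:146–163, 2009.

I. Sutskever, J. Martens, G. Dahl, and G. Hinton. On the importance of initialization and momentum in deep learning. *ICML*, 2013.

K. Topollai and A. Choromanska. Understanding quantization of optimizer states in LLM pre-training: Dynamics of state staleness and effectiveness of state resets. arXiv:2603.16731, 2026.

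B. Van Scoy and L. Lessard. The speed-robustness trade-off for first-order methods with additive gradient noise. arXiv:2109.05059, 2021.

Z. Wang and M. W. Mahoney. Where, when, and how many bits? Scaling laws for SGD with stochastic rounding. arXiv:2610.41074, 2026.

## A PROOFS OF LEMMAS AND THEOREMS

### A.1 Proof of Lemma 1

The hypotheses are the Jury conditions for both roots of $D$ to lie outside the closed unit disk. This gives exponential decay.

Write $1/D=\sum_j\phi_jw^j$ and $r_k=\sum_j\phi_j\phi_{j+k}$. The recursion for $\phi_j$ gives

$$r_0=1+c_1r_1-c_2r_2,\qquad r_1=c_1r_0-c_2r_1,\qquad r_2=c_1r_1-c_2r_0 .$$

Solving these equations yields $r_0\pm r_1=1/\big((1-c_2)D(\pm1)\big)$. The gain of $R/D$ equals $\frac12R(1)^2(r_0+r_1)+\frac12R(-1)^2(r_0-r_1)$, which proves the formula.

For $D_h$, we have $1-c_2=\gamma$, $D_h(1)=h$ and $D_h(-1)\in[1,4]$. This gives Eq. (7). □

### A.2 Proof of Lemma 2

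Let $A(s)$ be the signed arc length along the boundary of $[-1,1]^2$ from the corner $(1,1)$ to the ray at angle $\pi/4+s$. That ray lies in $\mathcal C_B$ exactly when $BA(s)\in\mathbb Z$.

The function $A$ is odd. Its derivative has period $\pi/2$ and equals $\sec^2(\pi/4-|s|)$ for $|s|\le\pi/4$. Hence $1\le A'\le2$, and $A'$ is $4$-Lipschitz.

Let $B_0\le B_1$ be the two integers. Choose

$$\tau\in\left[\frac1{8B_0},\frac3{8B_0}\right]\quad\text{with}\quad \operatorname{dist}(B_1\tau,\mathbb Z)\ge\frac18 .$$

This is possible because $B_1\tau$ ranges over a closed interval of length at least $1/4$. Define $\psi$ by $2A(\psi)=\tau$, so that $0<\psi\le3/(16B_0)$. Let $u$ have angle $\pi/4+\psi$, and let $u^\perp$ be its rotation by $\pi/2$. Their squared entries are $(1\pm\sin2\psi)/2\in[\frac14,\frac34]$.

Consider

$$F(s)=A(\psi+s)+A(\psi-s)=\int_{s-\psi}^{s+\psi}A'(r)\,dr .$$

This function has period $\pi/2$, is $8\psi$-Lipschitz, and satisfies $F(0)=\tau$ and $\tau/2\le F\le2\tau$.

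We may assume $x,x'\ne0$. Let $s,s'$ be their angles measured from $u$. Replacing $x'$ by $-x'$ if necessary, choose these angles so that $|s+s'|\le\pi/2$. Both $BA(\psi+s)$ and $BA(\psi+s')$ are integers, so

$$\operatorname{dist}(BF(s),\mathbb Z)\le B\,|A(\psi-s)-A(\psi+s')|\le2B|s+s'|\le\pi B\,|\sin(s+s')| .$$

If $B=B_0$, then $BF(s)\in[\frac1{16},\frac34]$, and the left side is at least $1/16$. Otherwise $B=B_1$ and $B'=B_0$, and the left side is at least

$$\frac18-8\psi B\operatorname{dist}\left(s,\tfrac\pi2\mathbb Z\right)\ \ge\ \frac18-\frac{\pi B}{B'}\min(|\cos s|,|\sin s|).$$

In both cases, Eq. (8) follows from $x_1x_2'+x_2x_1'=\|x\|\|x'\|\sin(s+s')$. □

We will use two consequences. Taking $x'=x$ gives

$$\min(|x_1|,|x_2|)\gtrsim\|x\|/B.\tag{9}$$

Writing $x_1x_2'+x_2x_1'=(x_1-x_1')x_2'+(x_2+x_2')x_1'$ and dividing Eq. (8) by $\|x'\|$ gives

$$|x_1'-x_1|+|x_2'+x_2|+|x_2|/B'\gtrsim\|x\|/B.\tag{10}$$

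Eq. (10) also holds trivially when $x'=0$.

### A.3 Proof of Theorem 1

**Step 1: Elementary cases.** Suppose $a>4$, and take $d=1$, $H=1$ and $e_0\ne0$. Rounding is exact in one dimension, so $\sum_te_tw^t=(1-\beta w)e_0/D_a(w)$. Since $D_a(-1)<0$, this series has a pole in $(-1,0)$, and $\mathcal E=\infty$. From now on, assume $a\le4$.

Take $d=2$, apply Lemma 2 to $B_p$ and $B_m$, and set $\theta_*=u$. In the basis $u,u^\perp$, write

$$e_t=(y_t,z_t),\qquad \theta_t=(1+y_t,z_t),\qquad v_t=(\bar y_t,\bar z_t).$$

For $t\ge1$, we have $\theta_t\in\mathcal C_{B_p}$ and $v_t\in\mathcal C_{B_m}$. By Eq. (9),

$$|z_t|\gtrsim\|\theta_t\|/B_p.\tag{11}$$

Since $\|\theta_t\|\ge1-\|e_t\|$, this gives $\|e_t\|\gtrsim1/B_p$ for any $H$. If $\kappa<120$, then $\rho\le240/B_p^2$, and the theorem follows by taking $c$ small. From now on, assume $\kappa\ge120$.

**Step 2: The Hessian.** Let $aH$ have eigenvalue $a/\kappa$ along $u$ and eigenvalue $h$ along $u^\perp$, where $h$ is chosen as follows.

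- *Case I: $\sqrt a\le4\gamma$.* Take $h=a/4$.
- *Case II: $\sqrt a>4\gamma$.* Take $K=\lceil4\pi/\sqrt a\rceil$ and
$$h=1+\beta-2\sqrt\beta\cos(\pi/K)=(1-\sqrt\beta)^2+4\sqrt\beta\sin^2\big(\pi/(2K)\big).$$

In Case II, we have $\gamma<1/2$, $7\le K\le15/\sqrt a$ and $2/K^2\le h\le\gamma^2+\pi^2/K^2$. In both cases, therefore, $a/120\le h\le a/4$. Thus $H$ satisfies Assumption 1, $h\le1$, and $a/\kappa\asymp h/\kappa$.

Put $q=\sqrt h/\gamma$. In Case I, $q\le2$. In Case II,

$$q\gtrsim1,\qquad K^2h\asymp1,\qquad K\gamma\asymp1/q.\tag{12}$$

**Step 3: Long-run second moments.** If $\mathbb E\|e_t\|^2$ is unbounded, then $\mathcal E=\infty$ and we are done. Assume it is bounded. The quantizers preserve the maximum norm, so

$$\|v_t\|_\infty\le\beta\|v_{t-1}\|_\infty+a\|He_{t-1}\|_\infty .$$

Hence $v_t$ has bounded second moments, and by Eq. (5) so do $\xi_t$ and $\zeta_t$.

Fix a Banach limit $\mathrm{LIM}$: a shift-invariant linear functional on bounded sequences that lies between $\liminf$ and $\limsup$. For a process $x_t$, write $[x]=\mathrm{LIM}_t\,\mathbb E\|x_t\|^2$. The Cauchy–Schwarz inequality holds for $\mathrm{LIM}\,\mathbb E$, and $[\,\cdot\,]^{1/2}$ is a shift-invariant seminorm. Set

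$$P=[\xi],\qquad M=[\zeta],\qquad \Delta=[\theta]/B_p^2 .$$

Lemma 1 gives $\mathbb Ee_t\to0$, so $[\theta]=1+[e]$. It suffices to prove

$$[e]\gtrsim\big(\sqrt\kappa+\kappa B_m^{-2/3}\big)\Delta.\tag{13}$$

Indeed, Eq. (13) says that $[e]\ge2c\rho(B_m)(1+[e])$ for an absolute $c>0$. This is impossible if $c\rho(B_m)\ge1$, and in any case it gives $\mathcal E\ge[e]/2\ge c\rho(B_m)$. Note that $[e]\gtrsim\kappa\Delta$ always implies Eq. (13).

Each rounding error has conditionally independent, centered coordinates in the standard basis. By Lemma 2, its components along $u$ and $u^\perp$ each carry between $1/4$ and $3/4$ of its second moment. Errors from different roundings are orthogonal, and $\mathrm{LIM}$ commutes with summable convolutions. Eqs. (6) and (7) therefore give

$$\begin{aligned}
\gamma[y]&\asymp(1+\kappa/q^2)P+\kappa M/h, &\qquad \gamma[\bar y]&\asymp hP/\kappa+M,\\
\gamma[z]&\asymp(1+1/q^2)P+M/h, &\qquad \gamma[\bar z]&\asymp hP+M .
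\end{aligned}\tag{14}$$

Comparing coefficients yields

$$[y]\gtrsim\frac{\kappa[z]}{1+q^2},\qquad \frac M\gamma\lesssim[\bar y]\lesssim\frac{h[y]}\kappa,\qquad P\lesssim\gamma[z],\qquad [v]\lesssim[\bar z].\tag{15}$$

In Case I, Eqs. (11) and (15) give $[y]\gtrsim\kappa[z]\gtrsim\kappa\Delta$, as required. It remains to treat Case II, where Eq. (14) also gives $[\bar z]\asymp h[z]$.

**Step 4: Half an oscillation.** Write $x_t^+=x_{t+K}$. The conditional mean of $(z,\bar z)$ evolves by the matrix

$$\begin{pmatrix}1-h&-\beta\\ h&\beta\end{pmatrix}.$$

Its eigenvalues are $\sqrt\beta\,e^{\pm i\pi/K}$, so its $K$-th power is $-\beta^{K/2}I$. Consequently $\mathbb Ez_tz_t^+=-\beta^{K/2}\mathbb Ez_t^2$, and likewise for $\bar z$. We have $1-\beta^{K/2}\le K\gamma/2$ and $\beta^{K/2}\ge e^{-K\gamma}\gtrsim1$. It follows that

$$[z^++z]\lesssim\frac{[z]}q,\qquad [\bar z^++\bar z]\lesssim\frac{[\bar z]}q,\qquad \mathrm{LIM}\,\mathbb E\|v\|\|v^+\|\gtrsim[\bar z].\tag{16}$$

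For the flat direction, sum Eq. (5) over $K$ steps. Using orthogonality of the rounding errors, and then Eqs. (12) and (15), we obtain

$$[y^+-y]\lesssim K^2[\bar y]+KP\lesssim\frac{[y]}\kappa+\frac{[z]}q,\tag{17}$$

$$[\bar y^+-\bar y]\lesssim K^2\gamma^2[\bar y]+\frac{K^2h^2}{\kappa^2}[y]+KM\lesssim\frac{h[y]}\kappa\left(\frac1q+\frac1\kappa\right).\tag{18}$$

**Step 5: The momentum grid.** Apply Eq. (8) to $v_t$ and $v_t^+$, with $B=B_m$ and $B'=B_p$. Use the identity

$$\bar y\bar z^++\bar z\bar y^+=\bar y(\bar z^++\bar z)+\bar z(\bar y^+-\bar y).$$

Taking $\mathrm{LIM}\,\mathbb E$, and applying Cauchy–Schwarz and the last part of Eq. (16), gives

$$\frac{[\bar z]}{B_m}\lesssim\sqrt{[\bar y]\,[\bar z^++\bar z]}+\sqrt{[\bar z]\,[\bar y^+-\bar y]}+\frac{\sqrt{[\bar y]\,[v]}}{B_p}.$$

Substitute Eqs. (15), (16) and (18), cancel $[\bar z]^{1/2}$, and square. Since $[\bar z]\asymp h[z]$, the result is

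$$\frac{[z]}{B_m^2}\lesssim\frac{[y]}\kappa\left(\frac1q+\frac1\kappa+\frac1{B_p^2}\right).\tag{19}$$

In particular, $[z]/B_m^2\lesssim[y]/\kappa$.

**Step 6: The parameter grid.** Apply Eq. (10) to $\theta_t$ and $\theta_t^+$, with $B=B_p$ and $B'=B_m$. Square it and use Eqs. (16), (17) and (19):

$$\Delta\lesssim[y^+-y]+[z^++z]+\frac{[z]}{B_m^2}\lesssim\frac{[y]}\kappa+\frac{[z]}q.$$

So either $[y]\gtrsim\kappa\Delta$, and we are done, or $[z]\gtrsim q\Delta$.

**Step 7: Combining the bounds.** Assume $[z]\gtrsim q\Delta$. If $q\ge\kappa$, we are done, so assume $q<\kappa$. We also have $q\lesssim B_p^2$, because $[z]\le[\theta]=B_p^2\Delta$. The bracket in Eq. (19) is therefore $O(1/q)$, and

$$[y]\gtrsim\frac{\kappa q[z]}{B_m^2}\gtrsim\frac{\kappa q^2}{B_m^2}\Delta .$$

Eq. (15) also gives $[y]\gtrsim\kappa[z]/q^2\gtrsim\kappa\Delta/q$. Altogether,

$$[e]\gtrsim\left(q+\frac\kappa q+\frac{\kappa q^2}{B_m^2}\right)\Delta .$$

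Finally, $q+\kappa/q\ge\sqrt\kappa$ and $1/q+q^2/B_m^2\ge B_m^{-2/3}$. This proves Eq. (13).

**Step 8: The accumulator.** Let $a\ge1/100$, and repeat the argument with Lemma 2 applied to $B_p$ and $B_g$. Only Step 5 changes. In Case II, we now have $h\asymp1$ and $\gamma\asymp1/q$.

The vector $\alpha g_{t,N}=aHe_{t-1}+\zeta_t^g$ lies in $\mathcal C_{B_g}$. Its long-run second moment is at least $h^2[z]$. That of its $u$-coordinate is at most $(a/\kappa)^2[y]+M$. By Eqs. (9) and (15),

$$\frac{[z]}{B_g^2}\lesssim\frac{[y]}{\kappa^2}+M\lesssim\frac{[y]}\kappa\left(\frac1\kappa+\frac1q\right).$$

This implies Eq. (19) with $B_g$ in place of $B_m$, so Steps 6 and 7 apply. □

### A.4 Proof of Theorem 2

**Step 1: Gains.** Here $h\in[1/\kappa,1]$. Let $G_{pe}$ bound the gain from $\xi$ to $e$, and let $G_{se}$ bound the gains from $\zeta^g$ and $\zeta^m$ to $e$. Let $G_{ps}$ and $G_{ss}$ bound the corresponding gains to both $m$ and $He$. Up to absolute constants, we may take:

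| Update | $G_{pe}$ | $G_{se}$ | $G_{ps}$ | $G_{ss}$ |
|---|---|---|---|---|
| Eq. (2) | $\gamma\kappa+1/\gamma$ | $\kappa/\gamma$ | $1/\gamma$ | $1/\gamma$ |
| Eq. (3) | $\gamma\kappa+1/\gamma$ | $\kappa/\gamma$ | $1$ | $1/\gamma$ |
| Eq. (4) | $1$ | $\kappa$ | $1$ | $1$ |

A gain to $He$ is $h^2$ times the corresponding gain to $e$. The first row thus follows from Eq. (7).

For Eq. (3), put $D=1-(1+\beta)(1-h)w+\beta(1-h)w^2$. Solving the recursion gives

$$De=(1-\beta w)(\xi-\zeta^g)-\beta(\zeta^g+\zeta^m),\qquad Dm=hw\xi+(1-w)\zeta^g+(1-w+hw)\zeta^m .$$

Here $D(1)=h$, $D(-1)\in[1,4]$ and $1-c_2\ge\max(\gamma,h)$. Lemma 1 gives the second row.

For Eq. (4), the pair $(e,\tilde m)$ obeys Eq. (6) with $\beta=1/2$ and $\zeta=\zeta^g+\frac w2(\xi+\zeta^m)$. The filter from $\xi$ to $e$ is therefore $(1-w)/D_h$, whose gain is $O(1)$. The other entries follow from Eq. (7) and $m=\tilde m+\xi+\zeta^m$.

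**Step 2: Coordinatewise moments.** For a random vector $x$, let $|x|_*=\max_i\|x_i\|_{L^\ell}$. The largest magnitude in any group has $L^\ell$ norm at most $n^{1/\ell}|x|_*\le3|x|_*$. This magnitude is the same before and after rounding, so

$$|\xi_t|_*\le\frac{3|\theta_t|_*}{B_p},\qquad |\zeta_t^m|_*\le\frac{3|m_t|_*}{B_m},\qquad |\zeta_t^g|_*\le\frac{3|He_{t-1}|_*}{B_g}.\tag{20}$$

We use the following inequality of Rio (2009): real martingale differences $Y_j$ satisfy

$$\Big\|\sum_jY_j\Big\|_{L^\ell}^2\le(\ell-1)\sum_j\|Y_j\|_{L^\ell}^2\qquad(\ell\ge2).$$

Consider a filter with coefficients $\phi_j(h)$. Applying the inequality to the scalar rounding errors gives

$$\Big\|\Big(\sum_j\phi_j(H)\xi_{t-j}\Big)_i\Big\|_{L^\ell}^2\le\ell\sum_j\big(\phi_j(H)^2\big)_{ii}\,|\xi_{t-j}|_*^2.\tag{21}$$

By the spectral theorem, the weights $(\phi_j(H)^2)_{ii}$ sum to at most the largest gain over $h\in[1/\kappa,1]$. The same bound holds for $\zeta^g$ and $\zeta^m$.

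**Step 3: Closing the loop.** Let $X,S,U,V$ be the upper limits, respectively, of

$$|e_t|_*^2,\qquad |m_t|_*^2+|He_t|_*^2,\qquad |\xi_t|_*^2,\qquad |\zeta_t^g|_*^2+|\zeta_t^m|_*^2 .$$

Suppose for now that they are finite. The response to the initial condition decays to zero, so Eqs. (20) and (21) give

$$X\lesssim\ell(G_{pe}U+G_{se}V),\qquad S\lesssim\ell(G_{ps}U+G_{ss}V),\qquad U\lesssim\frac{1+X}{B_p^2},\qquad V\lesssim\frac{\varepsilon S}\ell.\tag{22}$$

With the tuning in Table 1, we have $\varepsilon G_{ss}\le\sqrt\varepsilon$ in every row. For small $c'$, the second and fourth inequalities therefore give $V\lesssim\varepsilon G_{ps}U$. The same tuning gives $G_{pe}+\varepsilon G_{ps}G_{se}\lesssim\Gamma$. Hence

$$X\lesssim\frac{\ell\Gamma}{B_p^2}(1+X),$$

and for small $c'$ we conclude that $X\lesssim\ell\Gamma/B_p^2$.

To verify finiteness, replace the upper limits by maxima over $t\le T$, which are finite. Eq. (22) then holds with an additive constant in its first two inequalities. This constant comes from the initial condition and does not depend on $T$. The same two absorptions bound all four maxima uniformly in $T$.

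Finally, $\frac1d\mathbb E\|e_t\|^2\le|e_t|_*^2$, which proves the theorem. □

### A.5 Proof of Proposition 1

The proof of Theorem 2 uses only independent unbiased rounding, preservation of the largest magnitude, and the bound on the gaps. It is therefore unchanged.

In the proof of Theorem 1, the momentum levels enter only in Step 5. Let $x,x'$ be two nonzero stored momenta, with angles $s,s'$ as in A.2. If all their normalized coordinates have magnitude at least $1/2$, then both lie in $\mathcal C_{B_m}$ and Eq. (8) applies.

Otherwise, one of them makes an angle of at least $\pi/4-\arctan\frac12-\psi>\frac18$ with each of $\pm u$ and $\pm u^\perp$. Then

$$|s+s'|+\operatorname{dist}\left(s,\tfrac\pi2\mathbb Z\right)\ge\tfrac18 .$$

In either case, Eq. (8) holds with $B=B_m$ and with $1/B'$ replaced by $1/B_p+1/B_m$.

This adds $B_m^{-2}$ to the bracket in Eq. (19). The bracket remains $O(1)$, so Step 6 is unaffected. Step 7 is unaffected if $q\le B_m^2$. If $q>B_m^2$, the bracket in Step 7 is $O(B_m^{-2})$. Then $[y]\gtrsim\kappa[z]\gtrsim\kappa\Delta$, which implies Eq. (13). □
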